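\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pg}{p_{\mathrm{gen}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Convergent Rate Control and the Asymptotic Utility--Backlog Trade-off of Entanglement Generation Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Entanglement Generation Switch (EGS) lets many pairs of quantum network nodes share a few heralding resources. Gauthier, Vardoyan and Wehner proposed a price-based Rate Control Protocol (RCP) for it. Their convergence theorem gives no speed, and its proof leaves out the randomness of the queues. We give a variant of the RCP for the stochastic system, under any downward closed scheduling constraints. We assume smooth, strongly concave utilities, positive and strictly feasible minimum rates, a success probability below one, and step-sizes below an explicit bound. The rates then converge on every sample path at an explicit speed, while the mean backlog grows as slowly as the operator chooses. We also show that, as the mean backlog $B$ grows, the least utility loss of any protocol is $(c^*+o(1))B^{-\gamma}$. Here $\gamma=2$ if the optimal hub prices seen by the sessions are unique, $\gamma=1$ otherwise, and $c^*$ is the value of a variational problem. Our protocol attains the exponent with private utilities, and comes arbitrarily close to $c^*$ when its feedback rule is tuned to the instance. The switch may have any number of bottlenecks. Neither resource pooling nor strict complementarity is assumed.
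\end{abstract}

\section{Introduction}

Applications of a quantum network consume entangled pairs shared between end nodes. These pairs are often produced with the help of an intermediate device, such as a heralding station, and each attempt succeeds only with some probability. An Entanglement Generation Switch (EGS) \cite{GVW} is a hub that owns several such devices and lends them to pairs of nodes, one time slot at a time. Demands that have not yet been served wait in queues at the hub.

To decide how much each pair should demand, Gauthier, Vardoyan and Wehner \cite{GVW} introduced the Rate Control Protocol (RCP). The hub and the nodes post prices, and each pair responds with the rate that is best for its own utility function. Their main theorem states that every accumulation point of the rates and prices is optimal. Its proof treats a deterministic gradient iteration in which the queues play no part.

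In a running switch the queues matter. At the optimal rates the hub is typically loaded to capacity, so random failures accumulate into a backlog. Holding the backlog down requires moving the rates away from their optimum. A convergence theorem for the actual system should therefore say how close to optimal the rates can be for a given backlog.

We answer this question to leading order, including the constant. Our protocol keeps the price iteration of \cite{GVW}, but the hub shifts the capacities in that iteration by a small amount that depends on the queues, and it schedules at random to match the shifted rates. We also allow general scheduling constraints. These include the rule that a node takes part in one session at a time, which \cite{GVW} left for future work.

\subsection{Results Summary}
Our results use assumptions A1--A3 of Section~\ref{sec:prelim}. These are the assumptions of \cite{GVW}, together with a success probability below one and minimum rates that are positive and strictly satisfy every capacity constraint. Statements about our protocol also use the step-size bound (\ref{eq:step}).
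\begin{itemize}
\item We prove (Theorem~\ref{thm:conv}) that on every sample path the rates and prices are within $O(\log^4 b/b)$ of optimal. Here $b$ is a backlog scale that the operator raises over time.
\item We compute (Theorem~\ref{thm:main}(a)) the utility loss and mean backlog of the protocol to leading order. The loss is $O(b^{-2})$ if the optimal hub prices seen by the sessions are unique, and $O(b^{-1})$ otherwise.
\item We prove (Theorem~\ref{thm:main}(b)) that the infimum of our leading constant, over a design parameter called the profile, cannot be beaten by any protocol. This includes centralized protocols that know the utilities and use any scheduler. A near-optimal profile depends on the instance.
\item We evaluate the optimal constant (Proposition~\ref{prop:closed}) when the bottlenecks separate into disjoint groups of sessions, and apply this to the switch of \cite{GVW}.
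\end{itemize}

\subsection{Related Work}
Price-based rate control goes back to \cite{Kelly,LowLapsley}, and the proof in \cite{GVW} follows \cite{LowLapsley}. For deterministic dual iterations, linear convergence is known through error bounds \cite{LuoTseng,Necoara}. Wang and Shroff \cite{WangShroff} obtain linear convergence together with finite queues, a combination that Theorem~\ref{thm:main} rules out for a saturated switch with random service. For quantum networks, \cite{Panigrahy} proves stability of continuous-time primal-dual controllers. Our Lemma~\ref{lem:contract} is an error bound argument of the known kind. The idea of adding a backlog term to the price update appears, in linear form, in the REM algorithm \cite{REM}.

The square-root law between cost and delay is due to Berry and Gallager \cite{BerryGallager}. For systems with several queues, Neely \cite{Neely} and Huang and Neely \cite{HuangNeely} attain it up to logarithmic factors. The latter work assumes a unique Lagrange multiplier and drops a small fraction of packets. For one queue with a known reward function, the optimal order is studied by Kim and Randhawa \cite{KimRandhawa} and by Qu and Varma \cite{QuVarma}. One-dimensional drift control problems for pricing appear in \cite{KimRandhawa,AtaBarjesteh}, and their solution through a Riccati equation of Airy type is not ours. To our knowledge, the leading constant was not known for switches with several interacting bottlenecks, nor was it known that a price iteration can approach it.

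We borrow three further ideas: workload coordinates \cite{HVM}, periodic review of the queues \cite{Harrison}, and the description of ergodic control by stationary measures \cite{Stockbridge}. The main step of our converse turns the trajectory of an arbitrary protocol into a smooth profile for ours.

\section{Preliminaries}\label{sec:prelim}
Time is slotted. There is a set $S$ of $m$ communication sessions, each a pair of nodes, and $S(i)$ is the set of sessions containing node $i$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm and $\{x\}$ for the fractional part of $x$.

\subsection{Demands and their processing}
\begin{definition}[Demand]
A session with target rate $\lambda_s(t)$ submits $a_s(t)\sim\lfloor\lambda_s(t)\rfloor+\mathrm{Bernoulli}(\{\lambda_s(t)\})$ demands in slot $t$.
\end{definition}

\begin{definition}[Schedule, Queue]
A schedule $M(t)\in\cM$ gives $M_s(t)$ resources to session $s$. The set $\cM\subset\mathbb N^m$ is finite and downward closed, and contains the unit vectors. Session $s$ generates $g_s(t)\sim\mathrm{Bin}(M_s(t),\pg)$ pairs, and its queue evolves as
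\[
q_s(t+1)=[q_s(t)+a_s(t)-g_s(t)]^+ .
\]
Given $\lambda(t)$, $M(t)$ and the past, all these draws are independent. The backlog is $Q(t)=|q(t)|_1$.
\end{definition}

The achievable mean service rates form a downward closed polytope
\[
\cC=\pg\operatorname{conv}\cM=\{\mu\ge0: A\mu\le c\},\qquad A\ge0,\quad c>0 .
\]
We denote row $r$ of $A$ by $A_r$. In \cite{GVW} the schedules satisfy $M_s\le x_s$ and $\sum_sM_s\le R$. The rows are then $\mu_s\le x_s\pg$ and $\sum_s\mu_s\le\lambda_{\mathrm{EGS}}=R\pg$. We call this the \emph{basic EGS}. For non-overlapping sessions, $\cM$ consists of the matchings with at most $R$ edges.

\subsection{Constraints}
Rates lie in the box $\Lambda=\prod_s\Lambda_s$, where $\Lambda_s=[\lambda_s^{\min},\lambda_s^{\max}]$. In \cite{GVW}, $\lambda_s^{\max}=x_s\pg$. Node $i$ can handle a total rate $\sum_{s\in S(i)}\lambda_s\le\bar\lambda_i$. We stack the hub rows $A\lambda\le c$ and these node rows into one system $\bar A\lambda\le\bar c$. Each session has a utility function $f_s$, and we assume:
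\begin{itemize}
\item[\textbf{A1:}] Each $f_s$ is increasing, strictly concave and twice continuously differentiable on $\Lambda_s$.
\item[\textbf{A2:}] There are constants $\alpha_s>0$ with $-f_s''\ge1/\alpha_s$ on $\Lambda_s$. We put $\bar\alpha=\max_s\alpha_s$.
\item[\textbf{A3:}] $0<\pg<1$, $\lambda^{\min}>0$ and $\bar A\lambda^{\min}<\bar c$.
\end{itemize}
The \emph{primal problem} is to maximize $F(\lambda)=\sum_sf_s(\lambda_s)$ over $\lambda\in\Lambda$ with $\bar A\lambda\le\bar c$. Let $\lambda^*$ be its solution and $F^*$ its value. A price vector $p=(p^{\mathrm{hub}},p^{\mathrm{node}})\ge0$ has one entry for each row of $\bar A$. By A3, the set $\cP^*$ of dual optimal price vectors is non-empty and compact. A row of $A$ that is tight at $\lambda^*$ is a \emph{bottleneck}.

\begin{definition}[Protocol, Loss]
A protocol is any rule, possibly randomized, that chooses $\lambda(t)\in\Lambda$ and $M(t)\in\cM$ from the history up to the start of slot $t$. Fix $\Gamma$ larger than every node price occurring in $\cP^*$. The loss of a rate vector is
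\[
\ell(\lambda)=F^*-F(\lambda)+\Gamma\sum_i\Big[\sum_{s\in S(i)}\lambda_s-\bar\lambda_i\Big]^+ .
\]
For an interval of slots, $\bar L$ and $\bar Q$ denote the averages of $\E\,\ell(\lambda(t))$ and $\E\,Q(t)$ over the interval.
\end{definition}
The penalty prevents a protocol from gaining utility by overloading a node. For rates that respect the node constraints, $\ell$ is the utility gap.

\section{RCP Algorithm with Backlog Shaping}
The hub steers the scaled queue vector $q/b$ towards a chosen distribution on $\mathcal O=(0,\infty)^m$. Let
\[
H(y)=\sum_s\big(y_s^2+1/y_s\big),
\]
and let $\rho_0$ be the probability density on $\mathcal O$ proportional to $e^{-H}$.

\begin{definition}[Profile]
A profile is a pair $(\rho,j)$. Here $\rho$ is a smooth positive probability density on $\mathcal O$ that equals a constant multiple of $\rho_0$ outside a compact subset of $\mathcal O$, and $j$ is a smooth divergence-free vector field with compact support in $\mathcal O$.
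\end{definition}
The simplest profile is $(\rho_0,0)$. The step-sizes $\Theta=\diag(\theta_r)>0$, one for each row of $\bar A$, must satisfy
\begin{equation}\label{eq:step}
\big\|\Theta^{1/2}\bar A\diag(\alpha)\bar A^{T}\Theta^{1/2}\big\|<2 .
\end{equation}
By the row sum bound on the spectral radius, it suffices that $\sum_r\bar A_{rs}\theta_r\sum_{s'}\bar A_{rs'}\alpha_{s'}<2$ for every session $s$.

We also fix a rule that assigns to each $\mu\in\cC$ the law of a random schedule with $\E[\pg M]=\mu$, continuously in $\mu$. Barycentric coordinates in a triangulation of $\cC$ on its vertices give such a rule. With rates $\lambda$ and this schedule, the covariance matrix of $a-g$ is
\[
\Sigma(\lambda,\mu)=\diag\big(\{\lambda_s\}(1-\{\lambda_s\})+(1-\pg)\mu_s\big)+\operatorname{Cov}(\pg M).
\]

\begin{framed}
\noindent\textbf{Algorithm 1: RCP with Backlog Shaping}

\smallskip\noindent
Time is divided into levels $b=3,4,\dots$. Level $b$ consists of a predetermined number $n_b\ge b^4$ of frames, each of $w=\lceil b^{3/2}\rceil$ slots.

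\smallskip\noindent
\textit{Processor's Algorithm.} At the start of a frame, the processor clips each coordinate of $q/b$ to $[\log^{-2}b,\log b]$ and calls the result $\hat y$. With $\hat\Sigma$ the value of $\Sigma(\lambda,\mu)$ in the previous slot (initially zero), it sets the shift
\[
u=\frac1b\Big(\frac12\hat\Sigma\nabla\log\rho(\hat y)+\frac{j(\hat y)}{\rho(\hat y)}\Big).
\]
In each slot $t$ of the frame it:
\begin{enumerate}
\item sends each session its hub price $(A^Tp^{\mathrm{hub}}(t))_s$ and receives $\lambda_s(t)$;
\item lets $\mu(t)$ be the projection of $\lambda(t)-u$ onto $\cC$, and draws $M(t)$ with mean $\mu(t)/\pg$;
\item sets $p_r(t+1)=\big[p_r(t)+\theta_r\big(A_r(\lambda(t)-u)-c_r\big)\big]^+$ for each hub row $r$.
\end{enumerate}
\textit{Node $i$'s Algorithm.} In each slot $t$, node $i$:
\begin{enumerate}
\item exchanges its price $p_i(t)$ with its session partners;
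\item for each session $s$ on whose behalf it communicates, computes and reports
\[
\lambda_s(t)=\arg\max_{x\in\Lambda_s}\big(f_s(x)-x\,(\bar A^Tp(t))_s\big);
\]
\item sets $p_i(t+1)=\big[p_i(t)+\theta_i\big(\sum_{s\in S(i)}\lambda_s(t)-\bar\lambda_i\big)\big]^+$.
\end{enumerate}
\end{framed}

\subsection{Derivation}
Let $v(u)$ be the value of the primal problem when the hub rows are replaced by $A(\lambda-u)\le c$. Its dual objective is
\[
D_u(p)=\max_{\lambda\in\Lambda}\big(F(\lambda)+p^T(\bar c-\bar A\lambda)\big)+(p^{\mathrm{hub}})^TAu .
\]
Within a frame, Algorithm 1 runs gradient projection on $D_u$. The queues therefore drift at about $u$ per slot, while the sessions earn about $v(u)$.

The cost of a drift is governed by the set of optimal hub prices as the sessions see them,
\[
\cH=\{A^Tp^{\mathrm{hub}}:p\in\cP^*\}.
\]
Put $\gamma=2$ if $\cH$ is a single point, and $\gamma=1$ otherwise. Fix $\pi$ in the relative interior of $\cH$ and define
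\begin{equation}\label{eq:phi}
\varphi(u)=\lim_{\epsilon\downarrow0}\epsilon^{-\gamma}\big(F^*+\epsilon\pi^Tu-v(\epsilon u)\big).
\end{equation}
Lemma~\ref{lem:value} shows that the limit exists. It is convex, non-negative and positively homogeneous of degree $\gamma$. The noise that the drift must counter has covariance
\[
\Sigma=\diag(\sigma_s^2),\qquad \sigma_s^2=\{\lambda_s^*\}(1-\{\lambda_s^*\})+(1-\pg)\lambda_s^*>0 .
\]
A diffusion with this covariance and drift $U=\frac12\Sigma\nabla\log\rho+j/\rho$ has stationary density $\rho$. This motivates the definitions
\begin{equation}\label{eq:cstar}
Q_\rho=\int|y|_1\,\rho\,dy,\qquad L_{\rho,j}=\int\varphi(U)\,\rho\,dy,\qquad c^*=\inf_{(\rho,j)}L_{\rho,j}\,Q_\rho^{\gamma}.
\end{equation}
Since $\int U\rho=0$, these numbers do not depend on the choice of $\pi$.

\subsection{Convergence}
\begin{theorem}[Convergence on every path]\label{thm:conv}
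Assume A1--A3 and (\ref{eq:step}). Fix a profile, initial prices and initial queues. There is a constant $K$ such that, on every sample path of Algorithm 1 and in every slot $t$ of every sufficiently high level $b$,
\[
|\lambda(t)-\lambda^*|+\dist(p(t),\cP^*)\le K\,\frac{\log^4b}{b}.
\]
In particular $\lambda(t)\to\lambda^*$, and every accumulation point of the prices is dual optimal.
\end{theorem}

\begin{theorem}[Optimal trade-off]\label{thm:main}
Assume A1--A3.
\begin{enumerate}
\item[(a)] Under (\ref{eq:step}), for every profile, Algorithm 1 has $\E\,Q(t)=O(b)$ throughout level $b$. As $b\to\infty$, its averages over level $b$ satisfy
\[
\bar Q=(Q_\rho+o(1))\,b,\qquad \bar L=(L_{\rho,j}+o(1))\,b^{-\gamma}.
\]
If the algorithm stays at level $b$ forever, the same holds for the averages over the first $n$ frames of that level, uniformly in $n\ge b^4$.
\item[(b)] For every $\epsilon>0$ there is a $B_0$ with the following property. For every $B\ge B_0$, every protocol and every interval of at least $B^5\log B$ slots,
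\[
\bar Q\le B\quad\Longrightarrow\quad\bar L\ge(c^*-\epsilon)\,B^{-\gamma}.
\]
\item[(c)] The constant $c^*$ is finite. It is positive exactly when there is a bottleneck.
\end{enumerate}
\end{theorem}
Thus the least long-run loss at mean backlog $B$ is $(c^*+o(1))B^{-\gamma}$. Level $b$ has at least $b^{11/2}$ slots, so (b) also applies to intervals as long as one level. With a near-optimal profile, a single run of Algorithm 1 both converges and stays close to the optimal trade-off at every high level. The proofs are in Section~\ref{sec:proofs}.

\section{Case Study}
The variational problem (\ref{eq:cstar}) can be solved when the drift cost separates. Let $-z=-2.3381\ldots$ be the first zero of the Airy function. For $G\subseteq S$ write $u(G)=\sum_{s\in G}u_s$ and $\sigma_G^2=\sum_{s\in G}\sigma_s^2$.

\begin{proposition}\label{prop:closed}
Assume A1--A3, let $G$ range over a family of disjoint non-empty sets of sessions, and let $\kappa_G,\nu_G>0$.
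\begin{enumerate}
\item If $\varphi(u)=\frac12\sum_G\kappa_G\,u(G)^2$, then $c^*=\frac{2z^3}{27}\big(\sum_G(\kappa_G\sigma_G^4)^{1/3}\big)^3$.
\item If $\varphi(u)=\frac12\sum_G\nu_G\,|u(G)|$, then $c^*=\frac14\big(\sum_G\sigma_G\sqrt{\nu_G}\big)^2$.
\end{enumerate}
\end{proposition}

\emph{Rates that can move both ways.} Consider the basic EGS, with $\lambda_s^{\max}$ allowed to exceed $x_s\pg$. Suppose that no rate bound or node row is tight. Suppose also that the bottlenecks are the total rate row and the caps of a proper subset $S_0\subset S$, all with positive prices. These rows stay tight under small shifts. The first formula then applies to the singletons of $S_0$ and the set $S\setminus S_0$, with $1/\kappa_G=\sum_{s\in G}1/|f_s''(\lambda_s^*)|$.

For example, the simulations in \cite{GVW} use logarithmic utilities, $R=3$, $\pg=0.05$ and $x_s=1$. When $m>3$ and the node rows are slack, we have $S_0=\emptyset$ and $\lambda_s^*=0.15/m$, so
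\[
c^*=\tfrac{2z^3}{27}\,m\,(1.95-0.15/m)^2 .
\]
For many sessions and large $B$, the least loss per session is about $3.6/B^2$.

\emph{Sessions held at their caps.} Now let $\lambda_s^{\max}=x_s\pg$ as in \cite{GVW}, and suppose that the optimal central and node prices are unique. For a session at its cap, let $\nu_s$ be $f_s'(\lambda_s^*)$ minus the central price and its two node prices. Put $\nu_s=0$ for the other sessions. The price of the cap row of $s$ can be anything in $[0,\nu_s]$, so $\cH$ is a box. If some $\nu_s>0$, then $\gamma=1$, and taking $\pi$ at the centre of the box gives $c^*=\frac14(\sum_s\sigma_s\sqrt{\nu_s})^2$. Forbidding a session to demand more than its service cap, even briefly, can therefore change the optimal loss from order $B^{-2}$ to order $B^{-1}$.

\emph{Comparison with the original RCP.} Two changes to \cite{GVW} are needed. First, its algorithm uses a central price of at least $Q(t)/\lambda_{\mathrm{EGS}}$ minus a constant. If there is a bottleneck and $\lambda(t)\to\lambda^*$, then Theorem~\ref{thm:main} forces the mean backlog, and hence the mean of that price, to be unbounded.

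Second, the step-size range $\theta_r<2/(\bar\alpha m)$ stated there is too wide even for the deterministic iteration. Take one session with $f(\lambda)=\frac54\lambda-\frac12\lambda^2$ on $[\frac14,1]$, with $\lambda_{\mathrm{EGS}}=1$, both node limits $\frac58$, and all step-sizes $\frac32$. Starting from zero prices, both node prices alternate between $0$ and $\frac9{16}$. The rate alternates between $1$ and $\frac14$, whereas $\lambda^*=\frac58$. Condition (\ref{eq:step}) excludes this example.

\section{Discussion}
To leading order, setting rates through prices costs nothing compared with full central control, provided the hub uses a good profile. When there is a bottleneck, every profile gives the optimal exponent. A profile that is close to the optimal constant depends on $\varphi$ and $\Sigma$, and we have not shown how to learn one during operation.

Our error terms are not uniform in the instance, so they say nothing about a backlog that is small compared with the number of sessions. The hub also keeps one price for each row of $A$. For the basic EGS this means $m+1$ prices, but for non-overlapping sessions the number can be exponential. A compact implementation for that case would be useful.

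\subsection{Proofs}\label{sec:proofs}
\subsubsection{Outline}
We first show that the prices track the shifted optimum, which gives Theorem~\ref{thm:conv}. We then identify the limiting law of $q/b$, which gives Theorem~\ref{thm:main}(a). For part (b) we build a profile from an arbitrary protocol. Part (c) and Proposition~\ref{prop:closed} come last.

The letter $K$ denotes positive constants that may change from line to line and do not depend on $t$, $b$, $B$ or the sample path. We use four standard facts.
\begin{itemize}
\item[(F1)] For a fixed matrix $C$ there is a $K$ such that $\dist(x,\{x':Cx'\le h\})\le K|[Cx-h]^+|$ whenever the set is non-empty \cite{Hoffman}.
\item[(F2)] For fixed $C$ and $h$, the optimal set of $\min\{h^Tx:x\ge0,\ Cx=y\}$ is Lipschitz in $y$ for the Hausdorff distance, wherever it is non-empty \cite{MS}. If these sets are compact, their Steiner points form a Lipschitz selection.
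\item[(F3)] The value of a convex quadratic program is a piecewise linear-quadratic function of its right-hand side, with finitely many polyhedral pieces \cite[Ch.~11]{RW}.
\item[(F4)] Let $\mathcal G$ generate a diffusion on $\mathcal O$ with smooth drift and constant positive definite covariance, which neither explodes nor reaches the boundary. Then at most one probability measure $\nu$ on $\mathcal O$ has $\int\mathcal Gf\,d\nu=0$ for all $f\in C_c^\infty(\mathcal O)$. Indeed, such a measure is invariant by Echeverr\'ia's theorem \cite[Thm.~4.9.17]{EK}, and a non-degenerate diffusion on a connected domain has at most one invariant probability.
\end{itemize}

\subsubsection{Proof of Theorem~\ref{thm:conv}}
Let $\lambda(p)$ be the rates chosen at prices $p$, and let $T_u$ be the price update with shift $u$. Let $\cP(u)$ be the set of minimizers of $D_u$ over $p\ge0$. By A3 it is non-empty for small $u$. We measure prices in the norm $\|p\|=|\Theta^{-1/2}p|$.

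\begin{lemma}\label{lem:step}
For $p\ge0$, $p^+=T_up$ and $\hat p\in\cP(u)$,
\begin{align}
\|p^+-p\|^2&\le K\big(D_u(p)-D_u(p^+)\big),\label{eq:descent}\\
\|p^+-p\|^2+D_u(p^+)-v(u)&\le K\big(\|p-\hat p\|^2-\|p^+-\hat p\|^2\big).\label{eq:fejer}
\end{align}
\end{lemma}
\begin{proof}
In this norm $T_u$ is a projected gradient step of length one. By A2, each rate is a non-increasing $\alpha_s$-Lipschitz function of its total price. So the gradient of $D_u$ is $\beta$-Lipschitz, where $\beta<2$ is the left side of (\ref{eq:step}).

Let $G,\hat G$ be the gradients at $p,\hat p$, and let $\delta=\|p^+-p\|$. For $x\ge0$, the projection inequality and the descent lemma give
\begin{gather*}
2\langle G,p^+-x\rangle\le\|p-x\|^2-\|p^+-x\|^2-\delta^2,\\
D_u(p^+)-D_u(x)\le\langle G,p^+-x\rangle+\beta\delta^2/2 .
\end{gather*}
Taking $x=p$ proves (\ref{eq:descent}). Optimality of $\hat p$ and cocoercivity of the gradient give
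\[
\langle G,p^+-\hat p\rangle\ge\langle G-\hat G,p^+-\hat p\rangle\ge\|G-\hat G\|^2/\beta-\|G-\hat G\|\delta\ge-\beta\delta^2/4 .
\]
Hence $\|p-\hat p\|^2-\|p^+-\hat p\|^2\ge(1-\beta/2)\delta^2$. Together with the two inequalities at $x=\hat p$, this proves (\ref{eq:fejer}).
\end{proof}

\begin{lemma}\label{lem:contract}
Let $\mathsf d(p)$ be the distance from $p$ to $\cP^*$. For all $p\ge0$ and all $u$,
\[
\mathsf d(T_up)\le\mathsf d(p)-\min(\mathsf d(p),1)/K+K|u| .
\]
\end{lemma}
\begin{proof}
Write all constraints of the primal problem, including the box, as $C\lambda\le h$. Let $\lambda=\lambda(p)$. Extend $p$ by the multipliers of the box at $\lambda$ to a vector $x\ge0$. Then $C^Tx=\nabla F(\lambda)$ and $D_0(p)=F(\lambda)+x^T(h-C\lambda)$. By A2,
\[
e:=D_0(p)-F^*\ge x^T(h-C\lambda^*)+|\lambda-\lambda^*|^2/(2\bar\alpha).
\]
The optimal multipliers are the solutions $x'\ge0$ of $C^Tx'=\nabla F(\lambda^*)$ and $x'^T(h-C\lambda^*)\le0$. Since $\nabla F$ is Lipschitz, (F1) gives $\mathsf d(p)\le K(\sqrt e+e)$.

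Apply this bound at $T_0p$, and put $\mathsf d_+=\mathsf d(T_0p)$. By (\ref{eq:fejer}), $\mathsf d(p)^2\ge\mathsf d_+^2+\min(\mathsf d_+^2,\mathsf d_+)/K$. This gives the claim for $u=0$. The general case follows from $\|T_up-T_0p\|\le K|u|$.
\end{proof}

Put $\eta=\log^4b/b$. The clipping ensures that $|u|\le K\eta$. Once $\eta$ is small, Lemma~\ref{lem:contract} brings $\mathsf d(p(t))$ below $1$ by a deterministic time and keeps it there. From then on,
\[
\mathsf d(p(t+1))\le(1-1/K)\,\mathsf d(p(t))+K\eta .
\]
Since $\eta$ changes by a factor $1+o(1)$ between slots, $\mathsf d(p(t))=O(\eta)$. The map $\lambda(\cdot)$ is Lipschitz and equals $\lambda^*$ on $\cP^*$. This proves Theorem~\ref{thm:conv}. The bound also persists if the algorithm stays at a high level forever. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}(a)}
Let $\cN_0=\{h:A_rh=0\text{ for every bottleneck }r\}$. By complementary slackness, $\cH\subset\cN_0^\perp$. Define the convex function
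\[
\psi(u)=\min\{\ell(\lambda)+\pi^Tu:\ \lambda\in\Lambda,\ \lambda-u\in\cC\},
\]
with value $+\infty$ when the set is empty. Take $p\in\cP^*$ with $A^Tp^{\mathrm{hub}}=\pi$. The Lagrangian at $p$ is strongly concave with maximum $F^*$ at $\lambda^*$, and $\pi^T\mu\le c^Tp^{\mathrm{hub}}$ on $\cC$. Hence
\begin{equation}\label{eq:quad}
\ell(\lambda)+\pi^T(\lambda-\mu)\ge|\lambda-\lambda^*|^2/(2\bar\alpha)\qquad(\lambda\in\Lambda,\ \mu\in\cC).
\end{equation}
In particular $\psi\ge0=\psi(0)$.

\begin{lemma}\label{lem:value}
For small $u$ the following hold.
\begin{enumerate}
\item[(i)] $\psi(u)=F^*+\pi^Tu-v(u)=\max_{\pi'\in\cH}(\pi-\pi')^Tu+O(|u|^2)$.
\item[(ii)] $\psi(u+h)\ge\psi(u)$ for all $h\in\cN_0$, with equality for small $h$.
\item[(iii)] If $\gamma=2$, every point of $\cP^*$ is within $O(|u|)$ of $\cP(u)$.
\end{enumerate}
Moreover, the limit (\ref{eq:phi}) exists locally uniformly, and $\varphi$ is invariant under translation by $\cN_0$.
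\end{lemma}
\begin{proof}
Each $p'\in\cP(u)$ is a fixed point of $T_u$, so Lemma~\ref{lem:contract} gives $\mathsf d(p')=O(|u|)$. The maximizer $\lambda'=\lambda(p')$ for $v(u)$ is therefore within $O(|u|)$ of $\lambda^*$.

(i) The node prices in $p'$ are below $\Gamma$, so the penalty in $\ell$ is exact. Also $\lambda-u\ge0$ on $\Lambda$, by A3. This gives the first equality. For the second, bound $v(u)$ above by $D_u$ on $\cP^*$, and below by $v(u)=D_u(p')\ge F^*+(p'^{\,\mathrm{hub}})^TAu$.

(ii) For small $h\in\cN_0$ we have $\lambda'-u-h\in\cC$, because all constraints of $\cC$ other than the bottlenecks are slack near $\lambda^*$. So $\psi(u+h)\le\psi(u)$, and equality follows by symmetry. Convexity then gives the inequality for all $h\in\cN_0$.

(iii) Let $\pi'=A^Tp'^{\,\mathrm{hub}}=\pi+O(|u|)$. By complementary slackness with $\lambda'-u$, the vector $p'^{\,\mathrm{hub}}$ solves $\min\{c^Tx:x\ge0,\ A^Tx=\pi'\}$. Any other solution may replace it in the optimality conditions. The same is true of the node and box multipliers, for the analogous linear program with right-hand side
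\[
\nabla F(\lambda')-\pi'=\nabla F(\lambda^*)-\pi+O(|u|).
\]
Since $\cH=\{\pi\}$, every point of $\cP^*$, with its box multipliers, solves these two programs for $u=0$. Now apply (F2).

For $\gamma=1$ the limit (\ref{eq:phi}) exists by (i). For $\gamma=2$, replace $F$ by its second-order Taylor polynomial at $\lambda^*$, and call the resulting value function $\tilde v$. The preceding arguments do not use monotonicity of the utilities, so both maximizers are within $O(|u|)$ of $\lambda^*$. Thus $v(u)-\tilde v(u)=o(|u|^2)$. By (F3), $\tilde v(\epsilon u)$ is a polynomial of degree at most two in small $\epsilon>0$. With (i), this shows that the limit exists and is finite. Pointwise convergence of convex functions is locally uniform, and the invariance follows from (ii).
\end{proof}

\begin{lemma}\label{lem:frame}
In each frame of a sufficiently high level $b$,
\[
\sum_{t}\Big(\big|\ell(\lambda(t))+\pi^Tu-\psi(u)\big|+\big|\lambda(t)-\mu(t)-u\big|\Big)\le K\eta^{\gamma-1}\log b .
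\]
\end{lemma}
\begin{proof}
Number the prices of the frame $p_0,\dots,p_w$. Put $e_k=D_u(p_k)-v(u)$, $\delta_k=\|p_{k+1}-p_k\|$ and $\varrho=\eta^{\gamma-1}$. The distance from $p_0$ to $\cP(u)$ is $O(\varrho)$. For $\gamma=1$ this holds because both are bounded. For $\gamma=2$ it follows from Theorem~\ref{thm:conv} and Lemma~\ref{lem:value}(iii).

Since $D_u$ is Lipschitz, $e_0\le K\varrho$. Summing (\ref{eq:fejer}) gives $\delta_0^2+\sum_{k\ge1}e_k\le K\varrho^2$. By (\ref{eq:descent}) the $e_k$ are non-increasing, so
\[
\sum_{J\le k<2J}\delta_k^2\le Ke_J\le K\varrho^2/J .
\]
The Cauchy--Schwarz inequality on dyadic blocks now gives $\sum_k(e_k+\delta_k)\le K\varrho\log b$.

It remains to bound each summand of the lemma by $K(e_k+\delta_k)$. By the update rule, $\lambda(p_k)$ violates each row of the shifted problem by at most $K\delta_k$. This bounds the penalty, and by (F1) it also bounds $|\lambda-\mu-u|$. Finally,
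\[
F(\lambda(p_k))=v(u)+e_k-p_k^T\nabla D_u(p_k).
\]
In each coordinate of the last product both factors are bounded. One of them is $O(\delta_k)$: the price if the update is cut off at zero, and the derivative otherwise.
\end{proof}

Let $y$ and $y'$ be the values of $q/b$ at the start and end of a frame, and put $h=w/b^2$. Let $x=b^{-1}\sum_t(a(t)-g(t))$, summed over the frame, and let $x^*$ be the largest norm of a partial sum. By Theorem~\ref{thm:conv}, the matrices $\Sigma(\lambda(t),\mu(t))$ converge uniformly to $\Sigma'=\Sigma(\lambda^*,\lambda^*)\succeq\Sigma$. Lemma~\ref{lem:frame} and martingale inequalities for bounded increments give, conditionally on the start of the frame and uniformly,
\begin{equation}\label{eq:moments}
\begin{gathered}
\E x=h\,(bu+o(1)),\qquad\E\,xx^T=h\,(\Sigma'+o(1)),\qquad\E|x|^3=o(h),\\
\Prob(x^*>b^{-1/5})\le K\exp(-b^{1/10}/K).
\end{gathered}
\end{equation}
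We have $0\le y'_s-y_s-x_s\le x^*$. The middle expression is zero unless queue $s$ is cut off at zero during the frame, which requires $y_s\le x^*$.

Let $H_b$ be obtained from $H$ by continuing each summand along its tangent lines outside $[\log^{-2}b,\log b]$.

\begin{lemma}\label{lem:lyap}
At every frame boundary of a sufficiently high level, $\E\exp(H_b(y)/8)\le K$.
\end{lemma}
\begin{proof}
Put $V=\exp(H_b/8)$ and $G=\nabla H_b(y)$. Then $|G|\le K\log^4b$, and the definition of a profile gives $bu=-\frac12\hat\Sigma G+O(1)$.

Suppose first that $x^*\le b^{-1/5}$. Each summand of $H_b$ is decreasing near zero, so $H_b(y')\le H_b(y+x)$. The second derivatives of $H_b$ are at most $K(1+|\nabla H_b|^{3/2})$, and $\nabla H_b$ changes by $o(1)$ between $y$ and $y+x$. Using $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$, we get
\[
V(y')/V(y)\le1+\tfrac18G^Tx+\tfrac1{32}(G^Tx)^2+K(1+|G|^{3/2})|x|^2 .
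\]
In all cases $V(y')/V(y)\le\exp(Kx^*\log^4b)$. This bound and the right side above have bounded second moments, by Azuma's inequality. So the event $x^*>b^{-1/5}$ contributes $o(h)$ to their means. By (\ref{eq:moments}), the conditional mean of $V(y')/V(y)$ is at most
\[
1+h\Big(-\tfrac1{32}G^T\Sigma'G+o(|G|^2)+K(1+|G|^{3/2})\Big).
\]
This is at most $1-h$ unless $|G|\le K$, and in that case $V(y)\le K$. Thus $\E V(y')\le(1-h)\E V(y)+Kh$.

It remains to pass between levels. Treat $b$ as real. Differentiating each summand in its three ranges gives $\partial_b[H_b(q/b)]\le K\log^2b/b$ for all $q\ge0$. A change of level therefore at most doubles $V$. Each level has at least $b^4$ frames and $(1-h)^{b^4}\to0$, so the claim follows.
\end{proof}

We have $|y|_1\le H_b(y)$ and $|bu|\le K(1+H_b(y)^2)$. So $y$ and $bu$ have bounded moments of every order, and $\E\,Q(t)=O(b)$. Outside the clipping box, $H_b\ge\log^2b$. Hence the probability that a queue is cut off at zero in a given frame decays faster than every power of $b$.

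Let $\nu_b$ be the law of $y$ in a frame chosen uniformly among the $n\ge b^4$ frames being averaged, where $n$ may depend on $b$ in any way. By Lemma~\ref{lem:lyap}, every subsequence of $(\nu_b)$ has a further subsequence that converges weakly to a probability measure $\nu$ on $\mathcal O$. Put
\[
U'=\tfrac12\Sigma'\nabla\log\rho+j/\rho,\qquad \mathcal Gf=U'^T\nabla f+\tfrac12\operatorname{tr}(\Sigma'\nabla^2f).
\]
For $f\in C_c^\infty(\mathcal O)$, (\ref{eq:moments}) gives $\E[f(y')-f(y)]=h\,\E\,\mathcal Gf(y)+o(h)$. Summing over the frames and using $nh\to\infty$ gives $\int\mathcal Gf\,d\nu=0$.

The density $\rho$ satisfies the same equation, because $j$ is divergence-free. The function $H$ has compact sublevel sets in $\mathcal O$ and $\mathcal GH\le K$, so the diffusion stays in $\mathcal O$ for all time. By (F4), $\nu_b\to\rho\,dy$.

Within a frame, $\E\,Q(t)$ changes by $o(b)$. Uniform integrability now gives $\bar Q/b\to Q_\rho$. By Lemma~\ref{lem:value}, it also shows that the average of $b^\gamma\E\psi(u)$ tends to $\int\varphi(U')\rho$. A random point of $\cC$ with mean $\lambda^*$ meets every bottleneck with equality. So $\Sigma'-\Sigma$ has range in $\cN_0$, and $\varphi(U')=\varphi(U)$.

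Finally, the increments of $q$ telescope. By Lemma~\ref{lem:frame}, the average of $\E u$ over the frames is
\[
O\big(b/(nw)\big)+O\big(\eta^{\gamma-1}\log b/w\big)+o(b^{-2})=o(b^{-\gamma}).
\]
The same lemma then shows that $\bar L$ differs from the average of $\E\psi(u)$ by $o(b^{-\gamma})$. This proves (a). \qed

\subsubsection{Proof of Theorem~\ref{thm:main}(b)}
If there is no bottleneck, then $\pi=0$, $\varphi=0$ and $\ell\ge0$, so there is nothing to prove. Otherwise, suppose that (b) fails. Then there is a sequence of protocols and intervals of $n\ge B^5\log B$ slots, with $B\to\infty$, $\bar Q\le B$ and $B^\gamma\bar L\le c^*-\epsilon$. We construct a profile that contradicts the definition of $c^*$.

\emph{Step 1: workload.} Number the slots $0,\dots,n-1$, and choose $\tau$ uniformly and independently among them. Quantities without a time argument refer to slot $\tau$. Let $\mathcal F$ contain $\tau$, the history, $\lambda$ and $M$. Put
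\[
\Delta=q(\tau+1)-q(\tau),\qquad d=\E[\Delta\mid\mathcal F]=\lambda-\mu .
\]
Here $\mu$ is the mean number of departures, so $0\le\mu\le\pg M$ and $\mu\in\cC$.

The backlog has bounded increments and $\sum_t\E\,Q(t)\le nB$. Hence $\E\,Q(0)$ and $\E\,Q(n)$ are at most $K\sqrt{nB}$, and $\E d=o(B^{-2})$. With (\ref{eq:quad}) this gives
\begin{equation}\label{eq:budget}
B^\gamma\E\psi(d)\le c^*-\epsilon+o(1),\qquad \E|\lambda-\lambda^*|^2\le KB^{-\gamma}.
\end{equation}
Let $\cN=\cN_0$ if $\gamma=2$, and $\cN=(\cH-\pi)^\perp\supseteq\cN_0$ if $\gamma=1$. Let $\Pi$ be the orthogonal projection onto $\cN^\perp$. In both cases $\varphi=\varphi\circ\Pi$. Define
\[
W(t)=\Pi q(t)/B,\qquad V=B\,\Pi d,\qquad I=\sum_{r\text{ bottleneck}}(c_r-A_r\mu).
\]
Each term of $I$ is non-negative. If $A_*$ is the sum of the bottleneck rows, then
\begin{equation}\label{eq:idle}
A_*d=A_*(\lambda-\lambda^*)+I,\qquad|\Pi d|\le K(|\lambda-\lambda^*|+I).
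\end{equation}
Thus $\E I$ and $\E|\Pi d|$ are $O(B^{-\gamma/2})$. For $\gamma=2$ this gives $\E|V|\le K$. For $\gamma=1$ the same bound follows from (\ref{eq:budget}), since $\psi(d)\ge\varphi(d)\ge|\Pi d|/K$ by convexity and the choice of $\pi$.

\emph{Step 2: the noise.} Given $\mathcal F$, the coordinates of $\Delta$ are independent, and
\[
\operatorname{Var}(\Delta_s\mid\mathcal F)=\{\lambda_s\}(1-\{\lambda_s\})+(1-\pg)\mu_s+O(\pg M_s-\mu_s).
\]
If $\Pi$ does not annihilate coordinate $s$, then $s$ occurs in a bottleneck row, and so $\pg M_s-\mu_s\le KI$. Therefore
\begin{equation}\label{eq:cov}
\E\big[\Pi(\Sigma-\Delta\Delta^T)\Pi\mid\mathcal F\big]=(1-\pg)\,\Pi\diag(d)\Pi+O(|\lambda-\lambda^*|+I).
\end{equation}
The first term on the right averages out. We claim that
\begin{equation}\label{eq:avg}
\E[d\,f(W)]\to0,
\end{equation}
uniformly over functions $f$ with a fixed bound and a fixed Lipschitz constant.

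To see this, fix $\Xi>0$, let $l=\lceil\Xi B\rceil$, and let $\tau'$ be uniform on the first $n-l$ slots. Up to $O(l/n)$, the expectation in (\ref{eq:avg}) equals
\[
\frac1l\sum_{k<l}\E\big[\Delta(\tau'+k)\,f(W(\tau'+k))\big].
\]
Replacing $W(\tau'+k)$ by $W(\tau')$ changes this by at most $K(l\,\E|\Pi d|+\sqrt l)/B=o(1)$. The sum then telescopes, and what remains has norm at most $KB/l\le K/\Xi$. Since $\Xi$ is arbitrary, (\ref{eq:avg}) follows.

\emph{Step 3: tails.} For a large radius $T$, define
\[
\zeta=\mathbf 1\{|W|>T-1\}+T^{-1/\gamma}|V|\,\mathbf 1\{T-1<|W|\le2T+1\}.
\]
We claim that, along a subsequence,
\begin{equation}\label{eq:tail}
\lim_{T\to\infty}\limsup_{B\to\infty}\,T\,\E\zeta=0 .
\end{equation}
Pass to a subsequence on which the law of $W$ converges weakly and the measures $\E[|V|;W\in\cdot\,]$ converge vaguely. The first limit has a finite mean, so $\limsup_B\Prob(|W|\ge T)=o(1/T)$. The second limit is a finite measure, which settles the case $\gamma=1$.

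For $\gamma=2$, put $\omega=A_*q/B$. Since $A\ge0$, we have $|W|/K\le\omega\le K|W|$. Choose $T'$ proportional to $T$ so that $|W|>T-1$ implies $\omega>T'$. Telescoping the convex function $[\omega-T']^+$ gives
\[
\E[A_*d;\,\omega>T']\le K\,\E\,Q(n)/n=o(B^{-2}).
\]
By (\ref{eq:idle}), (\ref{eq:budget}) and the Cauchy--Schwarz inequality,
\[
\E[|V|;\,\omega>T']\le K\,\Prob(\omega>T')^{1/2}+o(1).
\]
The limit superior of the right side is $o(T^{-1/2})$, which proves (\ref{eq:tail}).

\emph{Step 4: the profile.} By (F2) there is a Lipschitz map $\xi$ that assigns to each $W\in\Pi\mathbb R^m_+$ a minimizer of $|x|_1$ over $\{x\ge0:\Pi x=W\}$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
\[
X(t)=\xi\big(\chi(|W(t)|/T)\,W(t)\big),\qquad Y=X(\tau+1)-X(\tau).
\]
Then $|X|_1\le\min(Q/B,KT)$ and $|Y|\le K/B$.

Fix $\delta>0$. Let $k$ be a probability density that is the square of a smooth function with compact support in $(0,\delta)^m$. Then $K_\delta=\int|\nabla k|^\gamma k^{1-\gamma}$ is finite. In the rest of this proof $K$ does not depend on $T$ or $\delta$, and $o(1)$ refers to $B\to\infty$ with $T$ and $\delta$ fixed. Inside expectations, $k$ and $\nabla k$ are evaluated at $y-X$ unless an argument is shown. Define
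\begin{gather*}
Z=\Sigma-B^2YY^T,\qquad N=\tfrac12(Z\Pi-\Pi Z),\\
\rho_1(y)=\E k,\qquad\rho_2(y)=\E[\zeta k],\qquad\rho=\rho_1+\rho_2+2\delta\rho_0,\\
j(y)=\frac{B^2}{n}\,\E\oint k(y-x)\,dx+\E[N\nabla k].
\end{gather*}
The vector line integral runs around the closed polygon $X(0),X(1),\dots,X(n),X(0)$.

The first term of $j$ is divergence-free because the polygon is closed. The second is divergence-free because $N$ is antisymmetric. The functions $\rho_1,\rho_2,j$ are smooth and supported in a compact set $\mathcal K\subset\mathcal O$ that does not depend on $B$. Dividing $(\rho,j)$ by $\int\rho\ge1$ therefore gives a profile. Writing $J=\frac12\Sigma\nabla\rho+j$, we obtain
\begin{equation}\label{eq:test}
c^*\le\Big(\int\rho\,\varphi(\Pi J/\rho)\Big)\Big(\int|y|_1\rho\Big)^\gamma,\qquad\int|y|_1\rho\le1+K\delta+KT\,\E\zeta .
\end{equation}

\emph{Step 5: its cost.} The closing side of the polygon contributes $o(1)$ to $j$, since $B^2/n\to0$. Taylor expansion along the other sides gives, uniformly in $y$,
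\[
j=\E[B^2Yk]-\tfrac12\E[B^2YY^T\nabla k]+\E[N\nabla k]+o(1).
\]
Since $\Pi(\frac12Z+N)=\frac12\Pi Z\Pi$, it follows that
\[
\Pi\big(\tfrac12\Sigma\nabla\rho_1+j\big)=\E[B^2\Pi Yk]+\tfrac12\E[\Pi Z\Pi\nabla k]+o(1).
\]
If $|W|\le T-1$, then $\Pi Y=\Pi\Delta/B$. If $|W|>2T+1$, then $\Pi Y=0$. In between, Taylor expansion of $W\mapsto\chi(|W|/T)W$ gives $|\E[B^2\Pi Y\mid\mathcal F]|\le K(|V|+1)$.

Now use (\ref{eq:cov}) on the event $|W|\le T-1$. Also use (\ref{eq:avg}) for the entries of $\nabla k(y-X)$, which are bounded Lipschitz functions of $W$, uniformly in $y$. This yields
\[
\Pi J=J_1+J_2+\delta\,\Pi\Sigma\nabla\rho_0+o(1)\mathbf 1_{\mathcal K},
\]
where
\[
J_1=\E[Vk;\,|W|\le T-1],\qquad|J_2|\le K\,\E\big[\zeta\,(T^{1/\gamma}k+|\nabla k|)\big].
\]
The field $J_2$ collects $\frac12\Pi\Sigma\nabla\rho_2$ and all terms on the event $|W|>T-1$.

The function $(\rho,J)\mapsto\rho\,\varphi(J/\rho)$ is subadditive, so we may split the cost into three parts. The field $\delta\,\Pi\Sigma\nabla\rho_0$ with density $\delta\rho_0$ costs at most $K\delta$. By Jensen's inequality, $J_2$ with density $\rho_2$ costs at most $K(T+K_\delta)\E\zeta$.

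The last part is $J_1+o(1)\mathbf 1_{\mathcal K}$ with density $\rho'=\rho_1+\delta\rho_0$. On $\mathcal K$ this density is bounded below, and $J_1/\rho'$ is bounded because $\E|V|\le K$. So the $o(1)$ term changes the cost by $o(1)$. Put $\bar d=\E[dk;\,|W|\le T-1]/\rho'$, so that $J_1/\rho'=B\,\Pi\bar d$. Then, uniformly on $\mathcal K$,
\[
\varphi(J_1/\rho')\le B^\gamma\psi(\bar d)+o(1)\le B^\gamma\,\E[\psi(d)k]/\rho'+o(1).
\]
For $\gamma=1$ the first inequality follows from $\varphi\le\psi$. For $\gamma=2$ it follows from the locally uniform limit (\ref{eq:phi}) and Lemma~\ref{lem:value}(ii) at $\Pi\bar d$. The second inequality is Jensen's, with $\psi\ge0=\psi(0)$. By (\ref{eq:budget}), this part costs at most $c^*-\epsilon+o(1)$.

Insert these bounds into (\ref{eq:test}). Let $B\to\infty$, then $T\to\infty$ using (\ref{eq:tail}), and then $\delta\to0$. We obtain $c^*\le c^*-\epsilon$, a contradiction. \qed

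\subsubsection{Proof of Theorem~\ref{thm:main}(c) and Proposition~\ref{prop:closed}}
The profile $(\rho_0,0)$ shows that $c^*<\infty$. Without a bottleneck, $\varphi=0$ and $c^*=0$.

With a bottleneck $r$, there is a vector $e\ne0$ such that $\varphi(u)\ge([e^Tu]^+)^\gamma$. For $\gamma=1$ take $e\in\pi-\cH$. For $\gamma=2$ take a small multiple of $-A_r^T$, and use (\ref{eq:quad}) with $A_r(\lambda-\lambda^*)\le A_ru$. For every profile, every vector $e$ and every bounded Lipschitz $f$, integration by parts gives
\begin{equation}\label{eq:marg}
\int f(e^Ty)\,e^TU\rho=-\tfrac12\,e^T\Sigma e\int f'(e^Ty)\,\rho .
\end{equation}
Let $f$ fall linearly from $1$ to $0$ on $[-2|e|Q_\rho,2|e|Q_\rho]$ and be constant on either side. Markov's inequality gives $\int[e^TU]^+\rho\ge1/(KQ_\rho)$, with $K$ independent of the profile. By Jensen's inequality $c^*>0$, which proves (c).

For the proposition, let $r_G$ be the density of $y(G)$ under $\rho$, and let $Q_G$ be its mean. By (\ref{eq:marg}), the conditional mean of $U(G)$ given $y(G)$ is $\sigma_G^2r_G'/(2r_G)$. By Jensen's inequality, the contribution of $G$ to $L_{\rho,j}$ is at least
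\begin{equation}\label{eq:oned}
\frac{\kappa_G\sigma_G^4}{2}\int\big((\sqrt{r_G})'\big)^2\quad\text{or}\quad\frac{\nu_G\sigma_G^2}{4}\int|r_G'|,
\end{equation}
in the two cases respectively. Note that $r_G$ vanishes at $0$ and at infinity.

The lowest Dirichlet eigenvalue of $-d^2/dx^2+x$ on $(0,\infty)$ is $z$. Optimizing over dilations shows that the infimum of $Q_G^2\int((\sqrt{r_G})')^2$ is $4z^3/27$. In the second case, $\int|r_G'|\ge2\max r_G\ge1/Q_G$, and smoothed uniform densities approach equality. So (\ref{eq:oned}) is at least $c_GQ_G^{-\gamma}$, where $c_G=2z^3\kappa_G\sigma_G^4/27$ or $c_G=\nu_G\sigma_G^2/4$. Since $\sum_GQ_G\le Q_\rho$, H\"older's inequality gives
\[
c^*\ge\Big(\sum_Gc_G^{1/(\gamma+1)}\Big)^{\gamma+1}.
\]

For the reverse inequality, choose near-optimal smooth densities $r_G$ with compact support in $(0,\infty)$, with means proportional to $c_G^{1/(\gamma+1)}$. Change coordinates by replacing one coordinate of each $G$ with $y(G)$. Let $\rho_1$ make these sums independent with densities $r_G$, and give the remaining coordinates independent smooth densities with compact support in $(0,\delta)$. For small $\delta$, the density $\rho_1$ has compact support in $\mathcal O$.

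In the new coordinates, the block of $\Sigma$ belonging to the sums is $\diag(\sigma_G^2)$. Choose a constant antisymmetric matrix $N$ that cancels the other entries of $\frac12\Sigma$ in the rows of the sums, and put $j=N\nabla\rho_1$. This field is divergence-free, and the cost of $(\rho_1,j)$ is exactly the sum of the terms (\ref{eq:oned}). After normalization, $(\rho_1+\delta\rho_0,j)$ is a profile. By subadditivity its cost exceeds that sum by at most $O(\delta)$, and its mean backlog is $\sum_GQ_G+O(\delta)$. Letting $\delta\to0$ completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{GVW} S. Gauthier, G. Vardoyan and S. Wehner. A control architecture for entanglement generation switches in quantum networks. arXiv:2309.02098, 2023.
\bibitem{Kelly} F. P. Kelly, A. K. Maulloo and D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{J. Oper. Res. Soc.} 49, 1998.
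\bibitem{LowLapsley} S. H. Low and D. E. Lapsley. Optimization flow control I: basic algorithm and convergence. \emph{IEEE/ACM Trans. Netw.} 7, 1999.
\bibitem{LuoTseng} Z.-Q. Luo and P. Tseng. On the convergence rate of dual ascent methods for linearly constrained convex minimization. \emph{Math. Oper. Res.} 18, 1993.
\bibitem{Necoara} I. Necoara and V. Nedelcu. On linear convergence of a distributed dual gradient algorithm for linearly constrained separable convex problems. \emph{Automatica} 55, 2015.
\bibitem{WangShroff} S. Wang and N. Shroff. Towards fast-convergence, low-delay and low-complexity network optimization. arXiv:1707.05398, 2017.
\bibitem{Panigrahy} N. K. Panigrahy, L. Bacciottini, C. V. Hollot, E. A. Van Milligen, M. Guedes de Andrade, N. S. V. Rao, G. Vardoyan and D. Towsley. A framework for distributed resource allocation in quantum networks. arXiv:2510.09371, 2025.
\bibitem{REM} S. Athuraliya, S. H. Low, V. H. Li and Q. Yin. REM: active queue management. \emph{IEEE Network} 15, 2001.
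\bibitem{BerryGallager} R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. \emph{IEEE Trans. Inf. Theory} 48, 2002.
\bibitem{Neely} M. J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. \emph{IEEE Trans. Inf. Theory} 53, 2007.
\bibitem{HuangNeely} L. Huang and M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. arXiv:0904.3795, 2009.
\bibitem{KimRandhawa} J. Kim and R. S. Randhawa. The value of dynamic pricing in large queueing systems. \emph{Oper. Res.} 66, 2018.
\bibitem{QuVarma} T. Qu and S. M. Varma. Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351, 2026.
\bibitem{AtaBarjesteh} B. Ata and N. Barjesteh. An approximate analysis of dynamic pricing, outsourcing, and scheduling policies for a multiclass make-to-stock queue in the heavy traffic regime. \emph{Oper. Res.} 71, 2023.
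\bibitem{HVM} J. M. Harrison and J. A. Van Mieghem. Dynamic control of Brownian networks: state space collapse and equivalent workload formulations. \emph{Ann. Appl. Probab.} 7, 1997.
\bibitem{Harrison} J. M. Harrison. Heavy traffic analysis of a system with parallel servers: asymptotic optimality of discrete-review policies. \emph{Ann. Appl. Probab.} 8, 1998.
\bibitem{Stockbridge} R. H. Stockbridge. Time-average control of martingale problems: a linear programming formulation. \emph{Ann. Probab.} 18, 1990.
\bibitem{Hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{MS} O. L. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. \emph{SIAM J. Control Optim.} 25, 1987.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
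\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\end{thebibliography}

\end{document}
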